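\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exmp}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\JJ}{\mathbb{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Partially observable semi-Markov stopping games with risk probability criterion: uniqueness and saddle points without almost sure absorption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
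\noindent We study the partially observable zero-sum semi-Markov stopping game of Bhabak, Bose, Pal and Saha, which has finite action sets, non-negative rewards and transition densities. We drop their hypothesis that the target set is reached almost surely. The game still has a value, given by the largest solution of the dynamic programming equation. Our main result concerns regular models with at most $m$ hidden states, reward rates in a finite set $C$ and bounded terminal rewards. For discount rate $\alpha$ and profit level $\lambda$, all solutions agree at the initial state unless $\alpha\lambda$ is the value of an $m\times m$ matrix game with entries in $C$. Every such value is exceptional in some model. For Borel hidden states and bounded terminal rewards, we obtain a saddle point when $\alpha\lambda$ is not an atom of the initial reward rate, in two cases. In the first, there are finitely many reward rates and the sojourn times have bounded hazard rates. In the second, the reward rates are bounded and the expected one-step discount factors, summed over action pairs, are uniformly below one. A finite model with no saddle point on an interval of levels shows that the hazard condition cannot be dropped and that the constant one cannot be increased.
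\end{abstract}

\section{Introduction}
Under the risk probability criterion, the players of a stochastic game compete over the probability that the total discounted reward stays within a given profit level. First-passage models are usually analysed under the hypothesis that a target set is reached almost surely, whatever the players do. This absorption hypothesis is restrictive. If the target set represents failure, it says that no maintenance policy can avoid failure with positive probability. It also excludes the ordinary infinite-horizon problem, in which the target set is empty.

Partially observable games with this criterion are treated over a finite horizon in \cite{WC25,WXY}, with stopping in \cite{ZXL}, and up to a first-passage time in \cite{WC26}. The closest work is that of Bhabak, Bose, Pal and Saha \cite{BBPS}. For semi-Markov dynamics with control and stopping, and under absorption, they identify the value as the unique solution of a dynamic programming equation and construct a saddle point. Wen, Guo, Guo and Zheng \cite{WGGZ} approximate the value of a fully observed discrete-time stopping game by two monotone sequences, again under absorption. Discounted problems without absorption have been studied for one player who observes the state. Ohtsubo and Toyonaga \cite{OT} give sufficient conditions for an optimal policy, and Wen, Cui and Huo \cite{WCH} consider non-explosive semi-Markov models. Br\'azdil et al.\ \cite{BCFNS} approximate the value at the price of a small change in the level.

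In this paper we examine what remains of the main theorem of \cite{BBPS} without absorption. Theorem \ref{thm1} shows that the value always exists. If the discounted terminal rewards vanish at infinity, the dynamic programming equation determines the value at all but countably many levels. These two facts come from standard ideas, namely monotone approximation as in positive stochastic games \cite{KS} and comparison of nearby levels as in \cite{BCFNS}. The new results are the following.
\begin{itemize}
\item Consider regular models with at most $m$ hidden states, reward rates in a finite set $C$, bounded terminal rewards and an arbitrary Borel observable state space. Theorem \ref{thm2} determines exactly the levels at which uniqueness can fail in this class. They are the values of the $m\times m$ matrix games with entries in $C$, divided by the discount rate. In particular, they form a finite set that does not depend on the transition law.
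\item Theorem \ref{thm1}(c) gives a saddle point under each of two alternatives to absorption, apart from an explicit set of levels. With bounded terminal rewards, the first covers continuous-time Markov dynamics with bounded jump rates and finitely many reward rates. The second covers all regular pure stopping games with bounded rewards. These conditions are sufficient, and we do not claim that they are necessary. Section \ref{sec5} shows, however, that a saddle point can fail to exist when they are relaxed.
\end{itemize}
The obstacle is an infinite play whose total reward equals the level exactly. A player may be able to force such a tie by feedback, even though the sojourn times have densities. To prove Theorem \ref{thm2} we let each player misread the jump times slightly. Perturbing jump times is a familiar device in the calculus on Poisson space \cite{CP}. Here the perturbation must depend only on past observations, and it must break the tie in the same direction along all hidden trajectories. We show that the only obstruction is a pair of equalizing strategies in a matrix game.

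Section \ref{sec2} recalls the model and the filter. Section \ref{sec3} treats the value and saddle points, Section \ref{sec4} determines the exceptional levels, and Section \ref{sec5} contains the examples.

\section{Game Model}\label{sec2}
We use the model of \cite{BBPS},
\[
\{X,Y,A,B,\{A(x),B(x):x\in X\},D,Q,Q_0,r,\zeta_1,\zeta_2\},
\]
with a discount rate $\alpha>0$. Its components are as follows.
\begin{itemize}
\item $X$ and $Y$ are the Borel spaces of observable and hidden states. The target set $D\subset X$ is Borel and may be empty. The initial hidden state has law $Q_0$.
\item The action sets $A(x)\subset A$ and $B(x)\subset B$ are non-empty and finite, with Borel graphs. By the Lusin--Novikov theorem \cite[Theorem 18.10]{Ke}, a Borel set with countable sections is a countable union of graphs of Borel functions on Borel domains. We may therefore label the actions by integers.
\item The sojourn time and the next state have the joint law
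\[
Q(d\theta,dx',dy'\mid x,y,a,b)=q(\theta,x',y'\mid x,y,a,b)\,d\theta\,\xi_X(dx')\,\xi_Y(dy')
\]
on $(0,\infty)\times X\times Y$. Here $q$ is a real Borel function and $\xi_X,\xi_Y$ are $\sigma$-finite.
\item The reward rate $r(x,y,a,b)$ and the terminal rewards $\zeta_1(x,y)$, $\zeta_2(x,y)$ are Borel functions with values in $[0,\infty)$. We write $\bar\zeta=\max\{\zeta_1,\zeta_2\}$.
\end{itemize}
At epoch $n$ both players know $H_n=(X_0,A_0,B_0,\Theta_1,X_1,\dots,\Theta_n,X_n)$, where the $\Theta_j$ are the sojourn times. Put $\cF_n=\sigma(H_n)$, $\cF_\infty=\bigvee_n\cF_n$ and $\cG_n=\sigma(H_n,Y_0,\dots,Y_n)$.

\medskip\noindent\textbf{Strategies:} A policy $\pi^k$ of Player $k$ is a sequence of Borel kernels $\pi^k_n(\cdot\mid h_n)$ on the admissible actions. A strategy is a pair $\sigma_k=(\pi^k,\tau_k)$, where $\tau_k\le\infty$ is an $(\cF_n)$-stopping time. The players randomize independently. An initial state $x\in D^c$ and two policies determine the law $\PP$ of the process, which we let run for all $n$, even after the game has ended. For a level $\lambda\in\RR$, put
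\[
\rho_n=r(X_n,Y_n,A_n,B_n),\qquad U_n=e^{-\alpha(\Theta_1+\dots+\Theta_n)},
\]
\begin{equation}\label{Z}
Z_n=\frac1\alpha\sum_{j<n}\rho_j(U_j-U_{j+1}),\qquad \Lambda_n=\frac{\lambda-Z_n}{U_n}.
\end{equation}
Thus $Z_n$ is the discounted reward collected before epoch $n$, and $\Lambda_n$ is the remaining level. Let $Z_\infty=\lim_nZ_n$.

\medskip\noindent\textbf{Risk probability criterion:} Let $\tau_D=\inf\{n:X_n\in D\}$ and $\tau=\tau_1\wedge\tau_2\wedge\tau_D$. The total reward is
\[
G=\begin{cases}
Z_\tau+U_\tau\zeta_1(X_\tau,Y_\tau)&\text{if }\tau<\tau_D\text{ and }\tau_1\le\tau_2,\\
Z_\tau+U_\tau\zeta_2(X_\tau,Y_\tau)&\text{if }\tau<\tau_D\text{ and }\tau_2<\tau_1,\\
Z_\tau&\text{if }\tau=\tau_D\le\infty.
\end{cases}
\]
Player 1 minimizes and Player 2 maximizes $\JJ(x,\lambda,\sigma_1,\sigma_2)=\PP(G\le\lambda)$.

\medskip\noindent\textbf{Value and saddle point:} The game has the value $V(x,\lambda)$ if $\inf_{\sigma_1}\sup_{\sigma_2}\JJ$ and $\sup_{\sigma_2}\inf_{\sigma_1}\JJ$ both equal this number. A strategy is optimal (respectively $\eps$-optimal) if it guarantees the value (respectively the value up to $\eps$) against every reply. A saddle point is a pair of optimal strategies.

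\medskip
The next two assumptions are used only where they are named. The first is the usual regularity condition, which is also imposed in \cite{BBPS}.

\begin{assumption}\label{A1}
There are $\delta_0,\epsilon_0>0$ such that $Q((\delta_0,\infty)\times X\times Y\mid x,y,a,b)\ge\epsilon_0$ for all admissible $(x,y,a,b)$.
\end{assumption}

\begin{assumption}\label{A2}
For every $x\in D^c$ and every pair of policies, $I_{\{\tau_D>n\}}U_n\bar\zeta(X_n,Y_n)\to0$ in probability.
\end{assumption}

Under Assumption \ref{A1} we have $\EE U_n\le(1-\epsilon_0+\epsilon_0e^{-\alpha\delta_0})^n$, so $U_n\downarrow0$ almost surely. Hence Assumption \ref{A2} holds in every regular model with bounded terminal rewards. It also holds, for arbitrary terminal rewards, if $\tau_D<\infty$ almost surely for all initial states and policies.

\subsection{Filtering process}
Let $R(x,y,a,b,\theta)=\alpha^{-1}r(x,y,a,b)(1-e^{-\alpha\theta})$. For $\eta\in\mathcal P(Y\times\RR)$, let $\Psi(x,\eta,a,b,\theta,x')$ be the normalization of the measure
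\[
F\mapsto\iint I_F\big(y',e^{\alpha\theta}(\ell-R(x,y,a,b,\theta))\big)\,q(\theta,x',y'\mid x,y,a,b)\,\xi_Y(dy')\,\eta(dy,d\ell).
\]
If its mass is zero or infinite, put $\Psi=\eta$. Write $\eta^\lambda=Q_0\otimes\delta_\lambda$, and define
\[
\eta_0=\eta^\lambda,\qquad \eta_{n+1}=\Psi(X_n,\eta_n,A_n,B_n,\Theta_{n+1},X_{n+1}).
\]
We use the following form of Bayes' formula.

\begin{prop}[{\cite[Proposition 2.1]{BBPS}}]\label{filter}
Under every pair of policies, $\eta_n$ is the conditional law of $(Y_n,\Lambda_n)$ given $\cF_n$.
\end{prop}

Since the actions are drawn from kernels that depend only on $H_n$, conditioning also on $(A_n,B_n)$ does not change this law.

\section{Existence of value and saddle point equilibrium}\label{sec3}
Let $\mathcal M$ be the set of Borel functions from $D^c\times\mathcal P(Y\times\RR)$ to $[0,1]$. Following \cite{BBPS}, put $L_k(x,\eta)=\eta\{(y,\ell):\zeta_k(x,y)\le\ell\}$ and, for $u\in\mathcal M$,
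\begin{multline*}
S_{a,b}u(x,\eta)=\iint\Big[I_{D^c}(x')\,u\big(x',\Psi(x,\eta,a,b,\theta,x')\big)\\
+I_D(x')I_{\{R(x,y,a,b,\theta)\le\ell\}}\Big]Q(d\theta,dx',Y\mid x,y,a,b)\,\eta(dy,d\ell).
\end{multline*}
Let $Su(x,\eta)$ be the value of the matrix game $(S_{a,b}u(x,\eta))_{a,b}$, in which Player 1 minimizes. Let $\phi^u(x,\eta)$ and $\psi^u(x,\eta)$ be the lexicographically first optimal mixed actions of the two players. They are Borel in $(x,\eta)$. The dynamic programming operator is
\[
Tu=\min\{L_1,\max\{L_2,Su\}\}.
\]

\begin{lem}\label{extremal}
The pointwise limits $u_*=\lim_nT^n0$ and $u^*=\lim_nT^n1$ exist. They are the smallest and the largest fixed point of $T$ in $\mathcal M$.
\end{lem}

\begin{proof}
The operator $T$ is monotone, so $T^n0$ increases, $T^n1$ decreases, and every fixed point lies between them. The value of a finite matrix game is continuous in its entries. By dominated convergence, $T$ therefore commutes with pointwise limits in $\mathcal M$.
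\end{proof}

Since $T1\le L_1\le1$, our $u^*$ is the function $\lim_nT^nL_1$ of \cite{BBPS}. Define the set of \emph{exceptional levels}
\[
\mathcal E(x)=\{\lambda\in\RR:u_*(x,\eta^\lambda)<u^*(x,\eta^\lambda)\}.
\]
If $\lambda\notin\mathcal E(x)$, then all fixed points agree at $(x,\eta^\lambda)$, and $T^nu(x,\eta^\lambda)$ converges to their common value for every $u\in\mathcal M$.

A fixed point $u$ induces stationary strategies $\sigma_1^u$ and $\sigma_2^u$. Outside $D$ they use the mixed actions $\phi^u(X_n,\eta_n)$ and $\psi^u(X_n,\eta_n)$, and in $D$ they use the first admissible action. Their stopping times are
\[
\tau_1^u=\inf\{n:X_n\notin D,\ (u-L_1)(X_n,\eta_n)\ge0\},\quad
\tau_2^u=\inf\{n:X_n\notin D,\ (u-L_2)(X_n,\eta_n)\le0\}.
\]
Finally, the set of atoms of the initial reward rate is
\[
\mathcal R(x)=\big\{c:Q_0\{y:r(x,y,a,b)=c\}>0\text{ for some }a\in A(x),\ b\in B(x)\big\}.
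\]
It is countable, and it is finite if $Y$ or the range of $r$ is finite.

\begin{thm}\label{thm1}
Let $x\in D^c$ and $\lambda\in\RR$.
\begin{enumerate}
\item[(a)] The game has the value $V(x,\lambda)=u^*(x,\eta^\lambda)$, and $\sigma_2^{u^*}$ is optimal. If $\lambda\notin\mathcal E(x)$, then for every $\eps>0$ both players have $\eps$-optimal strategies with bounded stopping times.
\item[(b)] Under Assumption \ref{A2}, the set $\mathcal E(x)$ is at most countable.
\item[(c)] Suppose that Assumption \ref{A2} and one of the following conditions hold.
\begin{enumerate}
\item[(i)] $\PP(\tau_D<\infty)=1$ under every pair of policies.
\item[(ii)] $\alpha\lambda\notin\mathcal R(x)$, the range of $r$ is finite, and there is $\epsilon_1>0$ such that
\begin{equation}\label{hazard}
Q((t+1,\infty)\times X\times Y\mid\cdot)\ge\epsilon_1\,Q((t,\infty)\times X\times Y\mid\cdot)\quad\text{for all }t\ge0.
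\end{equation}
\item[(iii)] $\alpha\lambda\notin\mathcal R(x)$, the function $r$ is bounded, and
\begin{equation}\label{beta}
\beta:=\sup_{x'\in D^c,\,y\in Y}\ \sum_{a\in A(x')}\sum_{b\in B(x')}\int e^{-\alpha\theta}\,Q(d\theta,D^c\times Y\mid x',y,a,b)<1.
\end{equation}
\end{enumerate}
Then $\lambda\notin\mathcal E(x)$, and $(\sigma_1^u,\sigma_2^u)$ is a saddle point for every fixed point $u$ of $T$.
\end{enumerate}
\end{thm}

\begin{rem}
Cases (ii) and (iii) allow $D=\emptyset$. Condition \eqref{hazard} holds when the hazard rates of the sojourn times are uniformly bounded, and it implies Assumption \ref{A1}. Condition \eqref{beta} gives $\EE[I_{\{\tau_D>n\}}U_n]\le\beta^n$. So in both cases Assumption \ref{A2} is automatic for bounded terminal rewards. When the action sets are singletons, \eqref{beta} follows from Assumption \ref{A1}.
\end{rem}

\begin{rem}
Case (i) recovers \cite[Theorem 3.1]{BBPS}, with uniqueness understood at the points $(x,\eta^\lambda)$. These are the points that the proof in \cite{BBPS} addresses, and absorption from $Q_0$ says nothing about hidden states that cannot be reached from $Q_0$. If absorption holds for every initial law, the proof below applies with an arbitrary law of $(Y_0,\Lambda_0)$ and gives $u_*=u^*$ everywhere.
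\end{rem}

The proof rests on two lemmas. The first involves the payoff in which infinite ties are awarded to Player 1:
\[
\JJ^-(x,\lambda,\sigma_1,\sigma_2)=\PP(G\le\lambda)-\PP(\tau=\infty,\ Z_\infty=\lambda).
\]

\begin{lem}\label{verif}
Fix $x\in D^c$ and $\lambda\in\RR$.
\begin{enumerate}
\item[(a)] For each $N$, Player 1 can guarantee $\JJ\le T^N1(x,\eta^\lambda)$ with $\tau_1\le N$, and Player 2 can guarantee $\JJ\ge T^N0(x,\eta^\lambda)$ with $\tau_2\le N$.
\item[(b)] If $Tu=u$, then $\JJ(x,\lambda,\sigma_1,\sigma_2^u)\ge u(x,\eta^\lambda)$ for all $\sigma_1$.
\item[(c)] If $Tu=u$ and Assumption \ref{A2} holds, then $\JJ^-(x,\lambda,\sigma_1^u,\sigma_2)\le u(x,\eta^\lambda)$ for all $\sigma_2$.
\end{enumerate}
\end{lem}

\begin{proof}
For a pair of strategies, let $E_n=\{\tau_1\wedge\tau_2\ge n,\ \tau_D>n\}\in\cF_n$. These events decrease to $\{\tau=\infty\}$. For $u\in\mathcal M$ put
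\[
J_n(u)=\PP(E_n^c,\ G\le\lambda)+\EE[I_{E_n}u(X_n,\eta_n)].
\]
Then $J_0(u)=u(x,\eta^\lambda)$. By Proposition \ref{filter},
\[
J_{n+1}(u)=\PP(E_n^c,\ G\le\lambda)+\EE[I_{E_n}g_n],
\]
where, with all functions evaluated at $(X_n,\eta_n)$,
\[
g_n=\begin{cases}
L_1&\text{if }\tau_1=n,\\
L_2&\text{if }\tau_2=n<\tau_1,\\
\sum_{a,b}\pi_n^1(a\mid H_n)\pi_n^2(b\mid H_n)S_{a,b}u&\text{if }\tau_1\wedge\tau_2>n.
\end{cases}
\]
Say that Player 1 \emph{follows $u$} at epoch $n$ if she stops when $Tu=L_1$ and otherwise uses $\phi^u$. When she does not stop, $Tu=\max\{L_2,Su\}$. Hence $g_n\le Tu$ in all cases, and $J_{n+1}(u)\le J_n(Tu)$.

Say that Player 2 follows $u$ if he stops when $Tu\le L_2$ and otherwise uses $\psi^u$. We always have $L_1\ge Tu$, and $Su\ge Tu$ when he does not stop. Hence $J_{n+1}(u)\ge J_n(Tu)$.

(a) At each epoch $n<N$ let Player 1 follow $T^{N-n-1}1$, and let her stop at $N$. Then $\JJ\le J_N(1)\le J_0(T^N1)$. Player 2 does the same with $0$ in place of $1$.

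(b) Under $\sigma_2^u$ we have $J_n(u)\ge J_0(u)$. Since $u\le L_1$ and $\zeta_1\ge0$,
\[
\EE[I_{E_n}u(X_n,\eta_n)]\le\PP(E_n,\ Z_n\le\lambda)\downarrow\PP(\tau=\infty,\ Z_\infty\le\lambda).
\]
Thus $\limsup_nJ_n(u)\le\JJ$.

(c) Under $\sigma_1^u$ we have $J_n(u)\le J_0(u)$. Since $u\ge\min\{L_1,L_2\}$,
\[
\EE[I_{E_n}u(X_n,\eta_n)]\ge\PP\big(E_n,\ Z_n+U_n\bar\zeta(X_n,Y_n)\le\lambda\big).
\]
By Assumption \ref{A2}, the lower limit of the right side is at least $\PP(\tau=\infty,\ Z_\infty<\lambda)$. Thus $\liminf_nJ_n(u)\ge\JJ^-$.
\end{proof}

\begin{lem}\label{notie}
Under condition (ii) or (iii) of Theorem \ref{thm1}, we have $\PP(\tau_D=\infty,\ Z_\infty=\lambda)=0$ for every pair of policies.
\end{lem}

\begin{proof}
Put $z_n=\alpha\Lambda_n$ and $\bar r=\sup r$. By \eqref{Z},
\begin{equation}\label{expand}
z_{n+1}-\rho_n=e^{\alpha\Theta_{n+1}}(z_n-\rho_n).
\end{equation}
On $\{Z_\infty=\lambda\}$ we have $z_n\in[0,\bar r]$ for all $n$. Since $\alpha\lambda\notin\mathcal R(x)$, we have $z_0\ne\rho_0$ almost surely.

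\emph{Case (ii).} Let $\cG_n'=\cG_n\vee\sigma(A_n,B_n)$. If $z_n\neq\rho_n$, then the law of $z_{n+1}$ given $\cG'_n$ has no atoms, so $z_{n+1}$ avoids the range of $r$. By induction,
\begin{equation}\label{nonres}
z_n\ne\rho_n\quad\text{for all }n,\text{ almost surely.}
\end{equation}
Choose $g>0$ such that distinct values of $r$ differ by more than $2g$. Choose an integer $k\ge0$ with $ge^{\alpha k}\ge\bar r$. Let
\[
F_n=\{|z_{n+1}-\rho_n|>g\},\qquad F_n'=\{|z_{n+1}-\rho_n|>\bar r\},\qquad t_n=\frac1\alpha\log^+\frac{g}{|z_n-\rho_n|}.
\]
Then $F_n=\{\Theta_{n+1}>t_n\}$ and $F_n'\supset\{\Theta_{n+1}>t_n+k\}$. So \eqref{hazard} gives $\PP(F_n'\mid\cG_n')\ge\epsilon_1^k\,\PP(F_n\mid\cG_n')$.

On $\{Z_\infty=\lambda\}$ no $F_n'$ occurs. By L\'evy's conditional Borel--Cantelli lemma, almost surely on this event only finitely many $F_n$ occur. For large $n$ we then have
\[
|z_{n+1}-\rho_n|\le g,\qquad |z_{n+1}-\rho_{n+1}|\le|z_{n+2}-\rho_{n+1}|\le g,
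\]
and hence $\rho_{n+1}=\rho_n$. As $U_n\to0$, it follows that $\lambda-Z_n=\rho_nU_n/\alpha$ for large $n$. This contradicts \eqref{nonres}.

\emph{Case (iii).} We count volume, as in data-rate theorems for the stabilization of unstable systems \cite{NE}. On $D^c\times Y\times\RR$ define $f_0(x,y,z)=I_{[0,\bar r]}(z)$ and, writing $r=r(x,y,a,b)$,
\[
f_{n+1}(x,y,z)=\sum_{a,b}\int_{\{x'\in D^c\}}f_n\big(x',y',r+e^{\alpha\theta}(z-r)\big)\,Q(d\theta,dx',dy'\mid x,y,a,b).
\]
Bound each action probability by one. Induction on $n$ then gives, for every $j$,
\[
\PP(\tau_D>j+n,\ z_{j+n}\in[0,\bar r]\mid\cG_j)\le f_n(X_j,Y_j,z_j)\quad\text{on }\{\tau_D>j\}.
\]
By \eqref{beta} and a change of variables, $\int f_n(x,y,z)\,dz\le\bar r\beta^n$. Hence, for every $(x,y)$, we have $f_n(x,y,z)\to0$ for Lebesgue-almost every $z$. By \eqref{expand} and $z_0\ne\rho_0$, the law of $(X_1,Y_1,z_1)$ is absolutely continuous with respect to $\xi_X\otimes\xi_Y\otimes\mathrm{Leb}$. Thus $f_n(X_1,Y_1,z_1)\to0$ almost surely on $\{\tau_D>1\}$. The claim follows from the case $j=1$.
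\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm1}}]
(a) By Lemma \ref{verif}(a), the upper value is at most $u^*(x,\eta^\lambda)$. By Lemma \ref{verif}(b), the strategy $\sigma_2^{u^*}$ guarantees this number. The last assertion follows from Lemma \ref{verif}(a).

(b) Let $\sigma_1$ be the strategy induced by $u_*$ at level $\lambda$. For $\lambda'<\lambda$ and any $\sigma_2$, Lemma \ref{verif}(c) gives
\[
\JJ(x,\lambda',\sigma_1,\sigma_2)\le\JJ^-(x,\lambda,\sigma_1,\sigma_2)\le u_*(x,\eta^\lambda).
\]
Hence $V(x,\lambda-)\le u_*(x,\eta^\lambda)$. Every exceptional level is therefore a jump of the non-decreasing function $V(x,\cdot)$.

(c) We have $\JJ^-=\JJ$ for all strategies. This is immediate in case (i), and it follows from Lemma \ref{notie} in the other cases. For any fixed point $u$, Lemma \ref{verif} now gives
\[
\JJ(x,\lambda,\sigma_1^u,\sigma_2)\le u(x,\eta^\lambda)\le\JJ(x,\lambda,\sigma_1,\sigma_2^u)\quad\text{for all }\sigma_1,\sigma_2.
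\]
So $u(x,\eta^\lambda)=V(x,\lambda)$, and both strategies are optimal.
\end{proof}

\section{Uniqueness with finitely many hidden states}\label{sec4}
We now treat models in which ties may have positive probability. For a non-empty finite set $C\subset[0,\infty)$, let
\[
\mathcal V_m(C)=\{\operatorname{val}M:M\in C^{m\times m}\},
\]
where $\operatorname{val}M$ is the value of the matrix game $M$ in mixed strategies. For instance, $\mathcal V_1(C)=C$ and $\mathcal V_2(\{0,1\})=\{0,\frac12,1\}$. The main theorem of the paper is the following.

\begin{thm}\label{thm2}
Suppose that Assumption \ref{A1} holds, $\bar\zeta$ is bounded, $|Y|\le m$, and $r$ takes its values in $C$. Then, for every $x\in D^c$,
\[
\mathcal E(x)\subset\alpha^{-1}\mathcal V_m(C).
\]
Thus, if $\alpha\lambda\notin\mathcal V_m(C)$, every fixed point of $T$ equals $V(x,\lambda)$ at $(x,\eta^\lambda)$, and $T^nu(x,\eta^\lambda)\to V(x,\lambda)$ for all $u\in\mathcal M$.

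Conversely, every $\lambda\in\alpha^{-1}\mathcal V_m(C)$ is exceptional in some model that satisfies these hypotheses and has one observable state.
\end{thm}

The hypotheses of the theorem are in force in the next three lemmas, and $x$ and $\lambda$ are fixed. A \emph{shift} is a sequence $v=(v_j)_{j\ge1}$ of bounded Borel functions $v_j=v_j(H_{j-1})$, all but finitely many of which are identically zero. Put
\[
W_v=\sum_{j\ge1}v_j(\rho_j-\rho_{j-1}).
\]

\begin{lem}\label{perturb}
Let $\PP$ be the law generated by $\sigma_1=\sigma_1^{u_*}$ and $\sigma_2=\sigma_2^{u^*}$. For every shift $v$,
\[
u^*(x,\eta^\lambda)-u_*(x,\eta^\lambda)\le\PP(Z_\infty=\lambda,\ W_v\le0).
\]
\end{lem}

\begin{proof}
Suppose that $v_j=0$ for $j>N$.

\emph{Step 1: a change of variables.} Use $U_j$ instead of $\Theta_j$ as a coordinate of the trajectory, and let it range over $\RR$. Extend the strategies and $v$ to the new histories in a Borel way, keeping $v$ bounded. Define $Z_n$ by \eqref{Z}, and put $Z_\infty=\limsup_nZ_n$.

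On $\cG_n$, let $\mu_n$ be the product of $Q_0$, counting measures for the actions, and $n$ copies of $\mathrm{Leb}\otimes\xi_X\otimes\xi_Y$. The restriction of $\PP$ to $\cG_n$ has $\mu_n$-density $p_n^1p_n^2q_n$. Here $p_n^k$ is the product of the first $n$ action probabilities of Player $k$, and
\[
q_n=\prod_{j<n}\frac{I_{\{0<U_{j+1}<U_j\}}}{\alpha U_{j+1}}\,q\Big(\frac1\alpha\log\frac{U_j}{U_{j+1}},X_{j+1},Y_{j+1}\Bigm|X_j,Y_j,A_j,B_j\Big).
\]
A factor is read as zero if its indicator vanishes or its actions are inadmissible.

For $\eps>0$, let $\Phi=\Phi_\eps$ replace each $U_j$ by $U_j+\eps v_j(H_{j-1})$ and leave the other coordinates unchanged. This map is triangular, hence bijective. Both $H_n\circ\Phi$ and $H_n\circ\Phi^{-1}$ are Borel functions of $H_n$. Integrating from the last coordinate to the first shows that $\Phi$ preserves $\mu_n$.

For $f\in L^1(\mu_n)$ we have $f\circ\Phi\to f$ in $L^1(\mu_n)$ as $\eps\to0$. This is clear when $f$ is a compactly supported continuous function of $(U_1,\dots,U_n)$ times an integrable function of the other coordinates. Such functions span a dense subspace, and composition with $\Phi$ is an isometry, so the general case follows.

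Now let $f$ be bounded and put $g=p_n^1p_n^2q_n$. The identity
\[
(f\circ\Phi-f)g=\big((fg)\circ\Phi-fg\big)+(f\circ\Phi)(g-g\circ\Phi)
\]
shows that $\EE|f\circ\Phi-f|\to0$. Applying this to $\arctan f$, we obtain
\begin{equation}\label{inprob}
f\circ\Phi\to f\ \text{ in $\PP$-probability, for every real $\cG_n$-measurable $f$.}
\end{equation}

\emph{Step 2: two deviations.} The compositions $\sigma_2\circ\Phi$ and $\sigma_1\circ\Phi^{-1}$ are admissible strategies. Let $\PP_\eps$ be the law generated by $(\sigma_1,\sigma_2\circ\Phi)$. Let $\tilde\PP_\eps$ be the image under $\Phi^{-1}$ of the law generated by $(\sigma_1\circ\Phi^{-1},\sigma_2)$. Their densities on $\cG_n$ are, respectively,
\[
p_n^1\,(p_n^2\circ\Phi)\,q_n\qquad\text{and}\qquad p_n^1\,(p_n^2\circ\Phi)\,(q_n\circ\Phi).
\]
If $g_\eps$ denotes either density, then $g_\eps/g\to1$ in $\PP$-probability by \eqref{inprob}. Therefore $\|g_\eps-g\|_1=2\EE(1-g_\eps/g)^+\to0$. So both laws converge to $\PP$ in total variation on each $\cG_n$.

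The map $\Phi$ does not move $U_j$ for $j\ge N+1$. Hence $\PP_\eps$ and $\tilde\PP_\eps$ have the same transition kernels from epoch $N+1$ onwards. Their total variation distance on the whole trajectory space thus equals their distance on $\cG_{N+1}$, and it tends to zero.

Let $\tau^\eps=\tau_1\wedge(\tau_2\circ\Phi)\wedge\tau_D$. Let $G_\eps$ be the total reward for the stopping times $\tau_1$ and $\tau_2\circ\Phi$. Let $\tilde G_\eps$ be the reward for the same stopping times, computed with $U_j\circ\Phi$ in place of $U_j$. Put
\[
F_\eps=\{G_\eps<\lambda\}\cup\{G_\eps=\lambda,\ \tau^\eps<\infty\},\qquad\tilde F_\eps=\{\tilde G_\eps\le\lambda\}.
\]
Lemma \ref{verif} gives $\PP_\eps(F_\eps)\le u_*(x,\eta^\lambda)$ and $\tilde\PP_\eps(\tilde F_\eps)\ge u^*(x,\eta^\lambda)$. Consequently,
\begin{equation}\label{gap}
u^*(x,\eta^\lambda)-u_*(x,\eta^\lambda)\le\PP_\eps(\tilde F_\eps\setminus F_\eps)+o(1)\quad\text{as }\eps\to0.
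\end{equation}

\emph{Step 3: passage to the limit.} Fix $n>N$. On $(\tilde F_\eps\setminus F_\eps)\cap\{\tau^\eps\le n\}$ we have $f\circ\Phi\le\lambda<f$ for one of the finitely many functions
\[
f=Z_j\quad\text{or}\quad f=Z_j+U_j\zeta_k(X_j,Y_j),\qquad j\le n,\ k=1,2.
\]
Apply \eqref{inprob} to $I_{\{f\le\lambda\}}$ and use the convergence of $\PP_\eps$ on $\cG_n$. This shows that the $\PP_\eps$-probability of this part tends to zero.

On $\{\tau^\eps>n\}$, formula \eqref{Z} gives $\tilde G_\eps=G_\eps+\eps W_v/\alpha$. On this event we also have $0\le G_\eps-Z_n\le KU_n$, $\PP_\eps$-almost surely, where $K=\alpha^{-1}\max C+\sup\bar\zeta$. On $\tilde F_\eps\setminus F_\eps$ we have $\tilde G_\eps\le\lambda\le G_\eps$. Up to a null set, the remaining part is therefore contained in the event
\[
\{W_v\le0,\ |Z_n-\lambda|\le KU_n+\eps|W_v|/\alpha\}\in\cG_n.
\]
Letting $\eps\to0$ bounds the left side of \eqref{gap} by $\PP(W_v\le0,\ |Z_n-\lambda|\le KU_n)$. Now let $n\to\infty$, and use $U_n\to0$ and the reverse Fatou lemma.
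\end{proof}

It remains to find shifts with $W_v>0$ on almost all of $\{Z_\infty=\lambda\}$. We first show that, given the observations, at most $m$ sequences of reward rates account for this event. For a vector, the notation $>0$ means that every coordinate is strictly positive. Call a subset of $\RR^m$ \emph{positive} if its linear span contains such a vector. Let $\cK=(C-C)^m$, which is a finite set.

\begin{lem}\label{lists}
Suppose that $\alpha\lambda\notin\mathcal V_m(C)$, and fix a pair of policies. There are an event $\Gamma\in\cF_\infty$, $\cF_n$-measurable sets $\cL_n\subset C^n$ with $|\cL_n|\le m$, and $\cF_\infty$-measurable vectors $\mathbf c_j=(c_j^1,\dots,c_j^m)\in C^m$, such that the following hold almost surely.
\begin{enumerate}
\item[(a)] If $Z_\infty=\lambda$, then $\Gamma$ occurs and $(\rho_j)_{j\ge0}=(c^i_j)_{j\ge0}$ for some $i$.
\item[(b)] On $\Gamma$, we have $(c_0^i,\dots,c_{n-1}^i)\in\cL_n$ for all $i$ and all large $n$.
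\item[(c)] Put $\mathbf d_j=\mathbf c_j-\mathbf c_{j-1}$. On $\Gamma$, the set $\{\mathbf d_j:j>N\}$ is positive for every $N$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $\Delta_j=U_j-U_{j+1}$, so that $\sum_j\Delta_j=1$. Each vector $(\Delta_0,\dots,\Delta_{n-1})$ has a Lebesgue density. Hence any fixed non-trivial affine equation in finitely many $\Delta_j$ holds with probability zero. In particular, the map
\[
s_n(w)=\frac1\alpha\sum_{j<n}w_j\Delta_j,\qquad w\in C^n,
\]
is almost surely injective.

The policies use only the observations. Therefore the law of $Z_\infty-Z_n$ given $\cG_n$ has the form $\kappa_n(\cdot\mid H_n,Y_n)$ for a Borel kernel $\kappa_n$. Define
\[
\cL_n=\big\{w\in C^n:\kappa_n(\{\lambda-s_n(w)\}\mid H_n,y)>\tfrac12\text{ for some }y\in Y\big\}
\]
when $s_n$ is injective, and $\cL_n=\emptyset$ otherwise. A probability measure has at most one atom of mass greater than $\frac12$, so $|\cL_n|\le m$. By L\'evy's zero--one law,
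\[
\kappa_n(\{\lambda-Z_n\}\mid H_n,Y_n)\to I_{\{Z_\infty=\lambda\}}\quad\text{almost surely.}
\]
Thus, almost surely on $\{Z_\infty=\lambda\}$, we have $(\rho_0,\dots,\rho_{n-1})\in\cL_n$ for all large $n$.

Let $\mathcal W$ be the set of sequences $w=(w_j)_{j\ge0}$ in $C$ such that $\sum_jw_j\Delta_j=\alpha\lambda$ and $(w_0,\dots,w_{n-1})\in\cL_n$ for all large $n$. Distinct sequences eventually have distinct prefixes, so $|\mathcal W|\le m$. Membership in $\mathcal W$ is a Borel condition on $w$ and the observations. By the Lusin--Novikov theorem, $\Gamma=\{\mathcal W\ne\emptyset\}$ belongs to $\cF_\infty$, and on $\Gamma$ the set $\mathcal W$ has an $\cF_\infty$-measurable enumeration $c^1,\dots,c^m$, with repetitions allowed. Off $\Gamma$, take fixed sequences. This proves (a) and (b). It also gives
\begin{equation}\label{tie}
\sum_{j\ge0}\Delta_j\mathbf c_j=\alpha\lambda\mathbf 1\quad\text{on }\Gamma.
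\end{equation}

By Gordan's theorem of the alternative, a subset of $\RR^m$ that is not positive is orthogonal to some probability vector. Fix one such vector for each non-positive subset of $\cK$. Suppose that, at a point of $\Gamma$, the set $\{\mathbf d_j:j>N\}$ is not positive, and let $p$ be its vector. Then $p\cdot\mathbf c_j$ equals a constant $c$ for $j\ge N$, and \eqref{tie} yields
\[
\alpha\lambda-c=\sum_{j<N}(p\cdot\mathbf c_j-c)\Delta_j.
\]
This equation belongs to a fixed countable family of affine equations. Outside one null set it must therefore be trivial, which means that $p\cdot\mathbf c_j=\alpha\lambda$ for all $j\ge0$.

The finitely many distinct vectors $\mathbf c_j$ then lie in an affine hyperplane of $\RR^m$. By \eqref{tie}, their convex hull contains $\alpha\lambda\mathbf 1$. By Carath\'eodory's theorem, so does the convex hull of $m$ of them, with repetitions allowed. Let $M\in C^{m\times m}$ have these vectors as columns. Then $p^\top M=\alpha\lambda\mathbf 1^\top$, and $M\nu=\alpha\lambda\mathbf 1$ for some probability vector $\nu$. So $\operatorname{val}M=\alpha\lambda$, contrary to the hypothesis. This proves (c).
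\end{proof}

The vectors $\mathbf d_j$ may depend on the entire future, so a shift cannot use them directly. The next proof overcomes this by guessing. The guess has to be correct only at a bounded number of epochs.

\begin{lem}\label{shift}
If $\alpha\lambda\notin\mathcal V_m(C)$, then $\inf_v\PP(Z_\infty=\lambda,\ W_v\le0)=0$ for every pair of policies, where the infimum is over all shifts.
\end{lem}

\begin{proof}
In the notation of Lemma \ref{lists}, put
\[
\mathbf W_v=\sum_jv_j\mathbf d_j,\qquad F(v)=\Gamma\setminus\{\mathbf W_v>0\},\qquad\iota=\inf_v\PP(F(v)).
\]
Almost surely on $\{Z_\infty=\lambda\}$, the event $\Gamma$ occurs and $W_v$ is a coordinate of $\mathbf W_v$. It is therefore enough to show that $\iota=0$.

For $1\le N<N'$, let $\Gamma_{N,N'}$ be the part of $\Gamma$ on which the inclusions in Lemma \ref{lists}(b) hold for all $n\ge N$ and the set $\{\mathbf d_j:N<j\le N'\}$ is positive. By that lemma,
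\begin{equation}\label{good}
\lim_{N\to\infty}\lim_{N'\to\infty}\PP(\Gamma\setminus\Gamma_{N,N'})=0.
\end{equation}

\emph{Step 1: one trial.} For each positive set $\cK'\subset\cK$, fix a function $t_{\cK'}:\cK\to\RR$ with $\sum_{d\in\cK'}t_{\cK'}(d)\,d>0$. A \emph{candidate at epoch $j$} is an $m$-tuple of words in $C^{j+1}$ whose prefixes of length $j-1$ lie in $\cL_{j-1}$. There are at most $s=(m|C|^2)^m$ candidates. Order them lexicographically, and pad the list to length $s$ with a fixed tuple. This list is $\cF_{j-1}$-measurable. On $\Gamma_{N,N'}$, and for $j>N$, it contains $(\mathbf c_0,\dots,\mathbf c_j)$.

A \emph{seed} consists of a positive set $\cK'\subset\cK$ and an index in $\{1,\dots,s\}$ for each $j\in(N,N']$. Given a seed, define a shift $v'$ supported on $(N,N']$ recursively. At epoch $j$ take the candidate with the given index, let $\hat{\mathbf d}_1,\dots,\hat{\mathbf d}_j$ be its successive differences, and set
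\[
v_j'=t_{\cK'}(\hat{\mathbf d}_j)-\sum_{N<i<j:\ \hat{\mathbf d}_i=\hat{\mathbf d}_j}v_i'.
\]
Each $v'_j$ is $\cF_{j-1}$-measurable and takes finitely many values, so $v'$ is a shift.

Fix a trajectory in $\Gamma_{N,N'}$. Suppose that $\cK'=\{\mathbf d_j:N<j\le N'\}$. Suppose also that, for each $d\in\cK'$, the candidate is correct at the \emph{last} $j\in(N,N']$ with $\mathbf d_j=d$. Whatever the other candidates were, we then have $\sum_{j:\mathbf d_j=d}v_j'=t_{\cK'}(d)$ for every $d\in\cK'$. Hence $\mathbf W_{v'}>0$.

The proportion of seeds with these properties is at least $\gamma=(2s)^{-|\cK|}$, which does not depend on $N$ or $N'$. By averaging over the seeds, for every event $F\subset\Gamma$ there is a seed such that
\begin{equation}\label{trial}
\PP(F\cap\{\mathbf W_{v'}>0\})\ge\gamma\,\PP(F\cap\Gamma_{N,N'}).
\end{equation}

\emph{Step 2: improving a shift.} Let $\eps>0$. Choose $v$ such that $F=F(v)$ has probability at most $\iota+\eps$. Since $F\in\cF_\infty$ and \eqref{good} holds, there are $N<N'$ and $F'\in\cF_N$ such that
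\[
v_j=0\text{ for }j>N,\qquad\PP(F\triangle F')<\eps,\qquad\PP(\Gamma\setminus\Gamma_{N,N'})<\eps.
\]
Take $v'$ as in \eqref{trial}. For each integer $k$, the sequence $v^k=v+kI_{F'}v'$ is a shift. The event $F(v^k)$ is contained in $F\cup F'$. Each point of $F'\cap\{\mathbf W_{v'}>0\}$ lies outside $F(v^k)$ for all large $k$. Consequently,
\[
\iota\le\limsup_{k\to\infty}\PP(F(v^k))\le\PP(F\triangle F')+\PP(F\setminus\{\mathbf W_{v'}>0\})\le\eps+(1-\gamma)(\iota+\eps)+\gamma\eps.
\]
Letting $\eps\to0$ gives $\iota\le(1-\gamma)\iota$, so $\iota=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm2}}]
Lemmas \ref{perturb} and \ref{shift} give the inclusion. The statements about fixed points and iterates follow from Lemma \ref{extremal} and Theorem \ref{thm1}(a).

For the converse, let $\alpha\lambda\in\mathcal V_m(C)$. Take a matrix game with this value and restrict it to the supports of a pair of optimal strategies. This gives $M\in C^{k\times l}$ with $k,l\le m$, and probability vectors $p,\nu$, such that
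\[
p^\top M=\alpha\lambda\mathbf 1^\top,\qquad M\nu=\alpha\lambda\mathbf 1.
\]
Let $X=\{x\}$, $D=\emptyset$ and $Y=\{1,\dots,k\}$. The hidden state is uniformly distributed and never changes. Player 1 has one action, Player 2 chooses a column $b$, and $r=M_{yb}$. The ratios $U_{n+1}/U_n$ are independent and uniform on $(1-1/l,1)$. Let $\zeta_1=0$, and let $\zeta_2$ be a constant larger than $\lambda$. The hypotheses of the theorem hold.

For $\ell\in\RR^k$, let $\eta[\ell]$ be the uniform law on the points $(y,\ell_y)$. Thus $\eta^\lambda=\eta[\lambda\mathbf 1]$. After action $b$ and discount ratio $\omega$, the filter moves from $\eta[\ell]$ to $\eta[\ell']$, where
\[
\alpha\ell'=\frac{\alpha\ell-(1-\omega)Me_b}{\omega}
\]
and $e_b$ is the $b$-th unit vector.

Suppose that $\alpha\ell=M\mu$ for a probability vector $\mu$. Then $\ell\ge0$, so $L_1=1$. If Player 2 chooses $b$ with $\mu_b\ge1/l$, then $\alpha\ell'=M\mu'$, where $\mu'=(\mu-(1-\omega)e_b)/\omega$ is again a probability vector. By induction, $T^n1(x,\eta[\ell])=1$ for all such $\ell$.

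Suppose next that $p\cdot\ell=\lambda$. Then $p\cdot\ell'=\lambda$ for every $b$. Moreover, some $\ell_y$ is at most $\lambda<\zeta_2$, so $L_2\le1-1/k$. By induction, $T^n0(x,\eta[\ell])\le1-1/k$ for all such $\ell$.

The vector $\ell=\lambda\mathbf 1$ has both properties. Hence $u^*(x,\eta^\lambda)=1$ and $u_*(x,\eta^\lambda)\le1-1/k$.
\end{proof}

\section{Examples}\label{sec5}
Throughout this section $\alpha=1$. All three models have bounded rewards and satisfy Assumptions \ref{A1} and \ref{A2}. The first shows that $\mathcal E(x)$ can be dense in an interval when the range of $r$ is infinite, even with two hidden states.

\begin{exmp}
Let $(c_j)_{j\ge1}$ be any sequence in $[\frac12,1)$, and let $X=\{0,1,2,\dots\}$. Each state $j\ge1$ is absorbing and carries the model from the last proof, with $\zeta_2=2$ and
\[
M=\begin{pmatrix}0&2c_j\\1&2c_j-1\end{pmatrix},\qquad p=(1-c_j,c_j),\qquad\nu=(\tfrac12,\tfrac12).
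\]
In state $0$ only the first column is available, and the next state is $j$ with probability $2^{-j}$, independently of everything else. The sojourn law and the terminal rewards are the same in all states.

Take $\lambda=c_j$. The first column has weight $\frac12$ in $\nu$, so the last proof gives $(u^*-u_*)(j,\eta_1)\ge\frac12$. At $(0,\eta^\lambda)$ we have $L_1=1$ and $L_2=0$, so every fixed point satisfies $u=Su$ there. It follows that $(u^*-u_*)(0,\eta^\lambda)\ge2^{-j-1}$. Thus every $c_j$ belongs to $\mathcal E(0)$.
\end{exmp}

The second model satisfies the hypotheses of Theorem \ref{thm2}, but it has no saddle point at any level in $[0,1)$. It shows that \eqref{hazard} cannot be replaced by Assumption \ref{A1}, and that the constant $1$ in \eqref{beta} cannot be increased.

\begin{exmp}
Let $X=\{x,d\}$, $D=\{d\}$ and $Y=\{\mathsf s,\mathsf w,\mathsf f\}$ (sound, worn, faulty). Player 2 has one action, and Player 1 chooses $a\in\{0,1\}$. The reward rate is $a$ in the states $\mathsf s$ and $\mathsf w$, and $0$ in $\mathsf f$. The observable state moves from $x$ to $d$ exactly when action $1$ is used in $\mathsf f$.

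The hidden state $\mathsf s$ is absorbing. From $\mathsf w$ or $\mathsf f$, the next hidden state is $\mathsf s,\mathsf w,\mathsf f$ with probabilities $\frac12,\frac14,\frac14$. The law $Q_0$ is uniform on $\{\mathsf w,\mathsf f\}$. The ratios $U_{n+1}/U_n$ are drawn independently of these transitions and uniformly from $(\frac12,\frac12+\delta)$, where $0<\delta<\frac12$ is arbitrary. Thus $\beta\le1+\delta$. Finally, $\zeta_1=0$ and $\zeta_2=1$.

Let $\lambda\in[0,1)$. A stop by Player 2 alone yields $Z_n+U_n$, which is at least the reward of any continuation. So $\tau_2=\infty$ is a best reply to every strategy. An optimal strategy of Player 1 would therefore minimize $\PP(G\le\lambda)$ against $\tau_2=\infty$. Suppose that such a strategy exists.

Using action $1$ forever gives $G=1$ with positive probability, so the minimizing strategy has $\PP(G>\lambda)>0$. Hence, for some $n$, there is positive probability that $\tau>n$ and $Z_n\le\lambda<Z_{n+1}$. This forces $A_n=1$ and $0\le\Lambda_n<\frac12$. On $\{\tau_D>n\}$ the past reward rates equal the past actions, so $\Lambda_n$ is known to the players. We obtain a set of observable histories of positive probability on which
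\[
\tau>n,\qquad0\le\Lambda_n<\tfrac12,\qquad\pi_n^1(1\mid H_n)>0.
\]

At such a history, $\mathsf w$ and $\mathsf f$ have the same conditional probability $p>0$. Action $1$ has conditional risk at least $p$, because in $\mathsf f$ it ends the game with $G=Z_n\le\lambda$.

Consider instead using action $0$ once and then action $1$ forever. This gives $\Lambda_{n+1}<1$, so $G>\lambda$ unless $D$ is reached. The conditional probability of reaching $D$ is
\[
\frac p2\Big(1+\frac14+\frac1{16}+\cdots\Big)=\frac{2p}3<p.
\]
At these histories, let Player 1 use action $0$ and then continue with the better of two plans, judged by their conditional risk given $H_n$. One plan is her original continuation after action $0$, and the other is action $1$ forever. This strictly lowers the risk, which is a contradiction.
\end{exmp}

The last model shows that the restriction $\alpha\lambda\notin\mathcal R(x)$ is needed for a saddle point in Theorem \ref{thm1}(c). It embeds the classical recursive game in which one player has no optimal strategy \cite{Ev,KS}.

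\begin{exmp}
Let $Y$ be a singleton, $X=\{x,x',d\}$, $D=\{d\}$, $r\equiv1$ and $\lambda=1$. Both players have the actions $0$ and $1$. From $x$, the pair $(0,0)$ leads back to $x$, the pair $(1,1)$ leads to $d$, and the other two pairs lead to the absorbing state $x'$. The sojourn times are exponential with mean $4$. Then \eqref{hazard} holds and $\beta\le\frac45$. Let $\zeta_1(x)=0$, $\zeta_1(x')=2$ and $\zeta_2\equiv2$.

Here $G>1$ exactly when Player 2 stops alone or the game is stopped in $x'$. If Player 1 uses action $1$ with probability $\eps$ at each epoch and stops on reaching $x'$, her risk is at most $\eps$. So $V(x,1)=0$.

A strategy with risk zero against the constant action $0$ must, at some epoch $n$, use action $1$ in $x$ with positive probability before stopping. Let Player 2 use action $0$ before epoch $n$ and action $1$ at epoch $n$, without stopping. Then $D$ is reached with positive probability, and the risk is positive. So Player 1 has no optimal strategy.
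\end{exmp}

\begin{thebibliography}{99}

\bibitem{BBPS}
A.~Bhabak, B.~Bose, C.~Pal and S.~Saha.
Partially observable semi-Markov zero-sum stopping game with first-passage risk probability criterion.
arXiv:2611.36582, 2026.

\bibitem{BCFNS}
T.~Br\'azdil, T.~Chen, V.~Forejt, P.~Novotn\'y and A.~Simaitis.
Solvency Markov decision processes with interest.
arXiv:1310.3119, 2013.

\bibitem{CP}
E.~A. Carlen and \'E.~Pardoux.
Differential calculus and integration by parts on Poisson space.
In \emph{Stochastics, Algebra and Analysis in Classical and Quantum Dynamics}, pages 63--73. Kluwer, 1990.

\bibitem{Ev}
H.~Everett.
Recursive games.
In \emph{Contributions to the Theory of Games III}, pages 47--78. Princeton University Press, 1957.

\bibitem{Ke}
A.~S. Kechris.
\emph{Classical Descriptive Set Theory}.
Springer, 1995.

\bibitem{KS}
P.~R. Kumar and T.~H. Shiau.
Existence of value and randomized strategies in zero-sum discrete-time stochastic dynamic games.
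\emph{SIAM Journal on Control and Optimization}, 19(5):617--634, 1981.

\bibitem{NE}
G.~N. Nair and R.~J. Evans.
Stabilizability of stochastic linear systems with finite feedback data rates.
\emph{SIAM Journal on Control and Optimization}, 43(2):413--436, 2004.

\bibitem{OT}
Y.~Ohtsubo and K.~Toyonaga.
Optimal policy for minimizing risk models in Markov decision processes.
\emph{Journal of Mathematical Analysis and Applications}, 271(1):66--81, 2002.

\bibitem{WC25}
Q.~Wei and X.~Chen.
Partially observable discrete-time stochastic games under risk probability criterion.
\emph{International Journal of Game Theory}, 54(2):28, 2025.

\bibitem{WC26}
Q.~Wei and X.~Chen.
First passage risk probability optimality for partially observable discrete-time zero-sum games.
\emph{Stochastics}, pages 1--24, 2026.

\bibitem{WCH}
Xian Wen, J.~Cui and H.~Huo.
The risk probability optimal problem for infinite discounted semi-Markov decision processes.
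\emph{Kybernetika}, 61(4):447--466, 2025.

\bibitem{WGGZ}
Xin Wen, Xianping Guo, Xin Guo and Z.~Zheng.
Approximation and error bounds for zero-sum stopping games with probability criteria.
arXiv:2611.20428, 2026.

\bibitem{WXY}
Xin Wen, L.~Xia and Z.~Yu.
Finite-horizon partially observable semi-Markov games with risk probability criteria.
arXiv:2508.17791, 2025.

\bibitem{ZXL}
W.~Zhang, J.~Xu and Q.~Li.
Discrete-time partially observable stopping games with a risk probability criterion.
\emph{Statistics \& Probability Letters}, article 110727, 2026.

\end{thebibliography}
\end{document}
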